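# The Cost of Choosing Pairs for Domain Adaptation with Good Similarity Functions

Claude

*Autonomous unpublished manuscript*

We study the choice of the *pair set* in the *domain adaptation* (DA) method of Morvant *et al.* [1]. That method learns a linear classifier on the similarities to $d$ landmarks, and penalizes a classifier-weighted distance between paired source and target examples. Its authors regard the search for the best pairs as intractable and use a heuristic. We determine the cost of this search when the pairs form a perfect matching between two samples of size $n$.

Suppose that an unknown subset of the landmarks separates the source with margin $\gamma$ and makes the two domains identical. We ask for a classifier whose hinge loss and pair penalty sum to at most $\epsilon$. With $\kappa=\gamma^{-2}\ln(1/\epsilon)$, enumerating sparse classifiers finds one in time $d^{O(\kappa)}\mathrm{poly}(n)$, and $n=(\gamma\epsilon)^{-O(\kappa)}\ln d$ examples suffice for generalization. Our main result is that **both exponents are optimal up to constant factors**, for all $\gamma\le1/8$ and all $\epsilon$ below a constant. The lower bound on the sample size is unconditional. The lower bound on the time assumes the *Exponential Time Hypothesis* (ETH), and its proof lets the matching act as the prover of the Ligero proof system [2]. We also obtain the optimal exponents for minimizing the penalized objective of [1] up to an additive error, with lower bounds at one fixed choice of its hyperparameters.

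## Notations

Let $X$ be the input space and $Y=\{-1,+1\}$. The *source domain* is a distribution $P_S$ over $X\times Y$ with marginal $D_S$, and $D_T$ is the marginal of the *target domain*. The learner receives independent *i.i.d.* samples $LS$ from $P_S$ and $TS$ from $D_T$, both of size $n$. A hat marks a quantity computed on the empirical distributions.

A similarity $K:X\times X\to[-1,1]$ and $d\ge2$ landmarks $\mathbf x'_1,\dots,\mathbf x'_d$ are fixed before the samples are drawn. We identify a point with its projection $\phi(\mathbf x)=(K(\mathbf x,\mathbf x'_j))_{j\le d}$. Since $K$ need not be symmetric or positive semi-definite, any vectors of $[-1,1]^d$ can occur. We write $[z]_+=\max(0,z)$ and $[N]=\{1,\dots,N\}$.

## Domain Adaptation with Pairs of Examples

The theory of Ben-David *et al.* [3] motivates the search for a space in which the source error is low and the domains are close. For weights $\boldsymbol\alpha\in\mathbb R^d$, Morvant *et al.* [1] measure these two properties with

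$$L(\boldsymbol\alpha)=\mathbb E_{P_S}\big[1-y\langle\boldsymbol\alpha,\phi(\mathbf x)\rangle\big]_+,\qquad \rho_{\boldsymbol\alpha}(\mathbf x_s,\mathbf x_t)=\sum_{j}|\alpha_j|\,|\phi_j(\mathbf x_s)-\phi_j(\mathbf x_t)|.$$

Their regularizer is the sum of $\rho_{\boldsymbol\alpha}$ over a pair set $\mathcal C_{ST}$. Optimizing over $\mathcal C_{ST}$ requires a constraint, since the empty set costs nothing. We ask that each example be used exactly once. The best pair set then has average cost $\hat W(\boldsymbol\alpha)$, where

$$W(\boldsymbol\alpha)=\inf_\pi\ \mathbb E_{(\mathbf x_s,\mathbf x_t)\sim\pi}\,\rho_{\boldsymbol\alpha}(\mathbf x_s,\mathbf x_t)$$

and $\pi$ ranges over the couplings of $D_S$ and $D_T$. We consider the objectives

$$A(\boldsymbol\alpha)=L(\boldsymbol\alpha)+W(\boldsymbol\alpha),\qquad F(\boldsymbol\alpha)=L(\boldsymbol\alpha)+\lambda\|\boldsymbol\alpha\|_1+\beta W(\boldsymbol\alpha).$$

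Up to the normalization of $\beta$, minimizing $\hat F$ is Problem (3) of [1], solved jointly over the weights and the pairs. If an optimal coupling preserves the labels, then $A$ bounds the target error. Our results concern the objectives themselves and assume nothing about target labels.

The quantity $W$ is a Wasserstein distance with a learned metric. For a fixed metric, Redko *et al.* [4] give DA bounds that require a sample size exponential in the dimension. Couplings have been learned jointly with a predictor [5] or a metric [6] by alternating minimization. Hundrieser *et al.* [7] derive limit laws for the least transport cost in a family, under conditions suited to low dimension. Niles-Weed and Rigollet [8] show that estimating a Wasserstein distance takes exponentially many examples in the dimension, and that this can be avoided when the distributions differ only on a small subspace. We make no such assumption on the domains.

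## Learning in an Aligned Projection Space

The most favorable case for the method is the following.

**Definition 1.** *A DA problem is* **$\gamma$-alignable** *if there are a nonempty set $R^*\subseteq[d]$ and signs $y'_j$ such that:*

*(i) $P_S$-almost surely, $\frac1{|R^*|}\sum_{j\in R^*}yy'_jK(\mathbf x,\mathbf x'_j)\ge\gamma$;*

*(ii) $(\phi_j(\mathbf x))_{j\in R^*}$ has the same law under $D_S$ and $D_T$.*

Condition (i) is the goodness condition of Balcan *et al.* [9], with no margin violation and with $R^*$ as the reasonable points. Under (i), a linear program reaches hinge loss $\epsilon$ from a sample of size polynomial in $1/\gamma$, $1/\epsilon$ and $\ln d$. Under both conditions, the weights $y'_j/(\gamma|R^*|)$ on $R^*$ have 1-norm $1/\gamma$ and achieve $A=0$. We ask how much harder learning becomes when the classifier must also align the domains.

## Contribution for the Choice of the Pair Set

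Throughout, $\kappa=\gamma^{-2}\ln(1/\epsilon)$. The upper bounds come from Algorithm 1 below and do not require alignability.

**Theorem 1.** *Let $\gamma,\delta\in(0,1)$, $\epsilon\in(0,1/e]$, $k=\lceil8\kappa\rceil$ and $B=2/\gamma$. Algorithm 1 solves at most $(2d+1)^k$ assignment problems and returns a $k$-sparse vector $\hat{\boldsymbol\alpha}$ with*

$$\hat A(\hat{\boldsymbol\alpha})\le2\min_{\|\boldsymbol\alpha\|_1\le1/\gamma}\hat A(\boldsymbol\alpha)+\epsilon.$$

*If $n\ge\lceil80/(\gamma\epsilon)\rceil^{k+2}\ln(12d/\delta)$, then with probability at least $1-\delta$ the same inequality holds for $A$.*

The time is thus polynomial for fixed $\gamma$ and $\epsilon$. To show that its degree is necessary, we use ETH in the form given by the sparsification lemma [10]: for some $c_0>0$, no algorithm decides the satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{c_0m})$.

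**Theorem 2.** *Assume ETH. There are constants $c,\epsilon_0>0$ such that, for every fixed $\gamma\le1/8$ and $\epsilon\le\epsilon_0$, no algorithm running in time $O((nd)^{c\kappa})$ distinguishes the following cases:*

*(a) the empirical distributions of $LS$ and $TS$ are $\gamma$-alignable;*

*(b) every $\boldsymbol\alpha\in\mathbb R^d$ with $\hat L(\boldsymbol\alpha)\le\epsilon$ has $\hat W(\boldsymbol\alpha)\ge c/\gamma>\epsilon$.*

Since $\hat A$ can be evaluated in polynomial time, the same bound, with a smaller $c$, applies to finding $\boldsymbol\alpha$ with $\hat A(\boldsymbol\alpha)\le\epsilon$ in case (a).

The closest bound we know is due to Diakonikolas *et al.* [11]. They rule out an exponent $o(\gamma^{-2})$ for proper agnostic learning of halfspaces with this type of margin, under the stronger Gap-ETH. Their hardness comes from label noise. In case (a) the labels are noiseless, and our bound needs only ETH and captures the factor $\ln(1/\epsilon)$.

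**Theorem 3.** *There are absolute constants $c,\epsilon_0>0$ such that the following holds for $\gamma\le1/8$, $\epsilon\le\epsilon_0$ and $d=2\lceil2\kappa\rceil$. Consider any randomized learner that knows $P_S$ and receives $n\le(\gamma\epsilon)^{-c\kappa}$ target examples. On some $\gamma$-alignable problem, its output satisfies $A(\boldsymbol\alpha)>\epsilon$ with probability at least $2/5$.*

For a fixed margin, the number of examples therefore grows as $\exp(\Theta(\ln^2(1/\epsilon)))$, up to a factor $\ln d$. Neither lower bound restricts the norm or the sparsity of the output. Our last result treats the penalized objective without any margin assumption.

**Theorem 4.** *For fixed $\lambda,\beta>0$ and $\epsilon\le1/2$, Algorithm 1 minimizes $\hat F$ up to an additive $\epsilon$ in time $d^{O(1/\epsilon^2)}\mathrm{poly}(n)$. With probability at least $1-\delta$, it minimizes $F$ up to $\epsilon$ from $\epsilon^{-O(1/\epsilon^2)}\ln(12d/\delta)$ examples.*

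*For $\lambda=1/8$ and $\beta=1$, there is $c>0$ such that the following holds for every small enough $\epsilon$. Under ETH, the first task cannot be solved in time $O((nd)^{c/\epsilon^2})$. The second cannot be solved on all problems with probability $2/3$ from $\epsilon^{-c/\epsilon^2}$ examples, even for $d=O(1/\epsilon^2)$.*

## Sparse Enumeration Procedure

We use Maurey's sampling argument [12], as applied to voting classifiers by Schapire *et al.* [13] and to bilinear programs by Barman [14]. It applies here because sampling landmarks does not increase $W$ on average. With $\mathbf e_j$ the canonical basis vectors, let

$$\mathcal A_{k,B}=\Big\{\tfrac Bk(\mathbf v_1+\dots+\mathbf v_k):\ \mathbf v_i\in\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}\Big\}.$$

> **Algorithm 1** Sparse enumeration with optimal pairs
>
> **Input:** samples $LS$ and $TS$, parameters $k$ and $B$, objective $\hat A$ or $\hat F$
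>
> **for** each $\boldsymbol\alpha\in\mathcal A_{k,B}$, compute a minimum-cost perfect matching for $\rho_{\boldsymbol\alpha}$
>
> **return** the vector of least objective value, with its matching

**Lemma 1.** *If $\|\boldsymbol\alpha\|_1\le B$, there is a random $\tilde{\boldsymbol\alpha}\in\mathcal A_{k,B}$ with $\mathbb E\|\tilde{\boldsymbol\alpha}\|_1=\|\boldsymbol\alpha\|_1$ and $\mathbb EW(\tilde{\boldsymbol\alpha})\le W(\boldsymbol\alpha)$. Moreover, with $b=k/(2B^2)$,*

$$\mathbb EL(\tilde{\boldsymbol\alpha})\le L(\boldsymbol\alpha)+\frac B{\sqrt k}\qquad\text{and}\qquad\mathbb EL(\tilde{\boldsymbol\alpha})\le2L(\boldsymbol\alpha/2)+\frac{e^{-b}}{2b}.$$

*Proof.* Draw the $\mathbf v_i$ independently, equal to $\mathrm{sign}(\alpha_j)\mathbf e_j$ with probability $|\alpha_j|/B$ and to $0$ otherwise. Then $\mathbb E|\tilde\alpha_j|=|\alpha_j|$. The norm and the cost of each fixed coupling are thus preserved in expectation, which gives the first two claims.

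Fix an example and put $g=y\langle\boldsymbol\alpha,\phi(\mathbf x)\rangle$ and $Z=y\langle\tilde{\boldsymbol\alpha}-\boldsymbol\alpha,\phi(\mathbf x)\rangle$. The first loss bound follows from $\mathbb EZ^2\le B^2/k$. For the second, note that $[1-g-Z]_+\le2[1-g/2]_++[-1-Z]_+$. Hoeffding's inequality gives $\mathbb E[-1-Z]_+\le\int_1^\infty e^{-bz^2}dz\le e^{-b}/(2b)$. ∎

**Lemma 2.** *Let $h\ge2$ be an integer and $n\ge h^{k+2}\ln(12d/\delta)$. With probability at least $1-\delta$, we have $|\hat L-L|+|\hat W-W|\le10B/h$ on all of $\mathcal A_{k,B}$.*

*Proof.* Fix $\boldsymbol\alpha\in\mathcal A_{k,B}$ and cut the range of each coordinate it uses into $h$ equal intervals. This gives at most $h^k$ cells of $\rho_{\boldsymbol\alpha}$-diameter at most $2B/h$. A distribution and its empirical version can be coupled within cells, except for a mass of expectation at most $\frac12\sqrt{h^k/n}\le1/(2h)$, which moves at cost at most $2B$. The triangle inequality then gives $|\mathbb E\hat W-W|\le6B/h$.

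Replacing one example changes each of $\hat L$ and $\hat W$ by at most $2B/n$. By McDiarmid's inequality, each deviates from its mean by more than $2B/h$ with probability at most $2e^{-n/h^2}$. Since $h^k\ge k$, we have $4(2d+1)^ke^{-n/h^2}\le\delta$, and a union bound concludes. ∎

*Proof of Theorem 1.* Let $\|\boldsymbol\alpha\|_1\le1/\gamma$ and apply Lemma 1 to $2\boldsymbol\alpha$. As $b\ge\ln(1/\epsilon)\ge1$, some element of $\mathcal A_{k,B}$ has $A$-value at most $2A(\boldsymbol\alpha)+\epsilon/2$. The same argument applies to the empirical distributions and proves the first claim. For the second, take $h=\lceil80/(\gamma\epsilon)\rceil$ in Lemma 2, so that $|\hat A-A|\le\epsilon/4$ on $\mathcal A_{k,B}$. ∎

## Accurate Classifiers Are Spread

Both lower bounds first force the classifier to use many landmarks, and then make it hard to find many landmarks that are jointly aligned.

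**Definition 2.** *A vector $\mathbf a$ is* **$(k,t)$-spread** *if $\sum_j\min(|a_j|,t)\ge kt$.*

For Theorems 2 and 3 we set

$$k=\lfloor\kappa/64\rfloor,\qquad t=\frac1{12\gamma k}.\tag{1}$$

We take $\epsilon_0$ small enough that $k\ge\max(\gamma^{-2},\kappa/128)$ and that $k$ exceeds every constant required below.

A *vote vector* has coordinates $U_j=\sigma_j\xi_j$, where all factors are independent, $\xi_j\in[0,1]$, and $\sigma_j=\pm1$ has mean $\theta\in[0,4\gamma]$. If $N\ge2\kappa$ and each $\mathbb EU_j\ge2\gamma$, Hoeffding's inequality gives

$$\Pr\Big[\tfrac1N\textstyle\sum_{j\le N}U_j\ge\gamma\Big]\ge1-\epsilon.\tag{2}$$

The next lemma is a weighted form of the classical fact that a majority vote needs order $\kappa$ weak voters [15].

**Lemma 3.** *Let $U$ be a vote vector and $\mathcal E$ an event of probability at least $1-2\epsilon$. If $\mathbb E\big([1-\langle\mathbf a,U\rangle]_+\mid\mathcal E\big)\le2\epsilon$, then $\mathbf a$ is $(k,t)$-spread for the values (1).*

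*Proof.* Suppose that $\mathbf a$ is not spread. Call $j$ heavy if $|a_j|>t$ and light otherwise. The light coordinates have total absolute weight less than $kt$. Their contribution to $\langle\mathbf a,U\rangle$ has mean at most $4\gamma kt=1/3$ and variance at most $kt^2\le1/144$. By Chebyshev's inequality, it is at most $1/2$ with probability at least $1/2$.

There are fewer than $k$ heavy coordinates. With unbiased signs, their contribution would be nonpositive with probability at least $1/2$. The likelihood ratio of unbiased to biased heavy signs has second moment at most $(1-\theta^2)^{-k}$. By Cauchy–Schwarz, the heavy contribution is nonpositive with probability at least

$$\tfrac14(1-\theta^2)^k\ge\tfrac14e^{-32\gamma^2k}\ge\tfrac14\sqrt\epsilon.$$

By independence, $\Pr[\langle\mathbf a,U\rangle\le1/2]\ge\sqrt\epsilon/8$. The conditional loss is then at least $\frac12(\sqrt\epsilon/8-2\epsilon)$, which exceeds $2\epsilon$ for small $\epsilon_0$. ∎

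## Lower Bound on the Running Time

The pair penalty can be read as a game. A prover commits to some landmarks and a verifier draws a target point. The prover answers with a source point, and the two points are compared on a random committed landmark. The Ligero protocol of Ames *et al.* [2] has the same form, and we borrow its three tests.

Protocols have been turned into parameterized hardness results before, notably by Karthik *et al.* [16]. As in [17, 18], algebraic-geometry codes avoid a logarithmic loss. Let $p=10007$, a prime, and $q=p^2$. We write $*$ for the coordinatewise product.

**Lemma 4.** *For every integer $k>2p$, there are $N\ge400k$ and linear codes $C\subseteq C'\subseteq\mathbb F_q^N$ such that $\dim C\ge k/8$, $C*C\subseteq C'$, and each nonzero word of $C'$ has at most $k/2$ zeros.*

*Proof.* We use the following fact [19]. For a prime $p'\ne p$, the modular curve $X_0(p')$ over $\mathbb F_{p^2}$ has genus at most $(p'+1)/12$ and at least $(p-1)(p'+1)/12$ rational points. Choose $p'\in(k/2,k]$ by Bertrand's postulate. Fix one rational point $P$; there are $N\ge400k$ others.

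Let $C$ and $C'$ be the evaluations, at these $N$ points, of the functions with no pole outside $P$ and with pole order at most $\lfloor k/4\rfloor$ and $2\lfloor k/4\rfloor$ respectively. The inclusions are immediate. A nonzero function has no more zeros than its pole order. Evaluation is therefore injective, and Riemann–Roch gives $\dim C\ge k/4-(k+1)/12\ge k/8$. ∎

In the next statement, $O_k$ hides factors that depend only on $k$.

**Proposition 1.** *Fix $k$ and $N$ as in Lemma 4. From a 3-CNF formula with $m$ clauses, one can build a set of landmarks divided into $N$ blocks, and two equally large multisets of source and target* test points *with coordinates in $[1/2,1)$. Each of the three collections has size $O_k(q^{40m/k})$, and the construction takes time $\mathrm{poly}(m)\,O_k(q^{80m/k})$. Let $\mathcal Z$ consist of the source test points and of all points whose coordinates lie in $[-1,0]\cup\{1\}$.*

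*(i) If the formula is satisfiable, one can select one landmark per block so that the two multisets have the same projection on the selected landmarks.*

*(ii) If the formula is unsatisfiable and the vector $(\sum_{j\in\text{block }i}|\alpha_j|)_{i\le N}$ is $(k,t)$-spread for some $t>0$, then the average $\rho_{\boldsymbol\alpha}$-distance from a target test point to $\mathcal Z$ is at least $kt/(576q)$.*

*Proof.* **Encoding.** Represent a negated variable by one minus that variable. Give each clause two slack variables, and require its three literals and its two slack variables to sum to $3$. Since $p>5$, the formula is satisfiable exactly when these $m$ affine equations over $\mathbb F_q$, in at most $5m$ unknowns, have a 0/1 solution.

Let $r=\dim C$ and $\ell=\lceil5m/r\rceil\le40m/k+1$. After padding with unused unknowns and trivial equations, the system reads $G(u)=0$ for an affine map $G:\mathbb F_q^{\ell\times r}\to\mathbb F_q^{\ell\times r}$.

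Order the coordinates of $C$ so that every vector of $\mathbb F_q^r$ is the prefix of exactly one codeword. For a matrix $u$ with $r$ columns, let $\bar u$ be obtained by extending each row to a codeword, and let $\bar u_i$ be its $i$-th column. The landmarks are the pairs $(i,v)\in[N]\times\mathbb F_q^\ell$, where $i$ is the block.

**Tests.** A test is a triple $(s,w,i_0)\in\{1,2,3\}\times\mathbb F_q^\ell\times[N]$. It defines functions $f_1,\dots,f_N:\mathbb F_q^\ell\to\mathbb F_q$, together with a linear code $V_s\subseteq C'$ that depends only on the *type* $s$.

1. For $s=1$, let $f_i(v)=\langle w,v\rangle$ and $V_1=C$.
2. For $s=2$, let $f_i(v)=\langle w,v*v-v\rangle$ and $V_2=\{\mathbf c\in C':c_1=\dots=c_r=0\}$.
3. For $s=3$, write the affine form $u\mapsto\langle w,\overline{G(u)}_{i_0}\rangle$ as $\sum_{i\le r}(\langle z_i,u_i\rangle+b_i)$, with $z\in\mathbb F_q^{\ell\times r}$ and $b\in\mathbb F_q^{1\times r}$. Let $f_i(v)=\langle\bar z_i,v\rangle+\bar b_i$ and $V_3=\{\mathbf c\in C':c_1+\dots+c_r=0\}$.

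For every $u$, the word $f(\bar u)=(f_i(\bar u_i))_{i\le N}$ lies in $C'$. We say that $u$ *passes* the test if this word lies in $V_s$. A 0/1 solution passes every test.

If $u$ has an entry outside $\{0,1\}$, it fails at least a fraction $1-1/q$ of the tests of type 2. If $G(u)\ne0$, then $\overline{G(u)}$ has at least $N-k/2$ nonzero columns, so $u$ fails at least a fraction $(1-\frac k{2N})(1-\frac1q)$ of the tests of type 3. Hence every $u$ that is not a 0/1 solution fails at least half of the tests of some type.

**Points.** Fix a bijection $\iota$ from $\{1,2,3\}\times\mathbb F_q$ to $\{\frac12+\frac j{6q}:0\le j<3q\}$. For each test and each $\mathbf c\in V_s$, create one source point and one target point with coordinates

$$\phi_{(i,v)}(\text{source})=\iota(s,c_i),\qquad\phi_{(i,v)}(\text{target})=\iota\big(s,c_i+f_i(v)\big).$$

Repeat both points $q^N/|V_s|$ times, so that all tests have the same weight. There are $Nq^\ell$ landmarks and $3Nq^{\ell+N}$ points on each side, which gives the stated sizes and time.

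**Proof of (i).** Select the landmarks $(i,\bar u_i)$ for a 0/1 solution $u$. For each test, the map $\mathbf c\mapsto\mathbf c+f(\bar u)$ permutes $V_s$, so the projections coincide.

**Proof of (ii).** Let $\Psi$ denote the average distance in question, as a function of $(|\alpha_j|)_j$. It is an average of infima of linear functions with nonnegative coefficients. It is therefore concave, nondecreasing and positively homogeneous.

Put $a_i=\sum_v|\alpha_{(i,v)}|$. The vector $(\min(a_i/t,1))_i$ lies in $[0,1]^N$ and has sum at least $k$. It thus dominates the mean indicator vector of some random $k$-element set $I\subseteq[N]$. For $i\in I$, draw $v_i=v$ with probability $|\alpha_{(i,v)}|/a_i$, and let $J=\{(i,v_i):i\in I\}$. Then $|\boldsymbol\alpha|\ge t\,\mathbb E\mathbf 1_J$ coordinatewise, so $\Psi(|\boldsymbol\alpha|)\ge t\,\mathbb E\Psi(\mathbf 1_J)$. It suffices to prove that $\Psi(\mathbf 1_J)\ge k/(576q)$ for each such $J$.

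For a test, let $H$ be the Hamming distance from $(f_i(v_i))_{i\in I}$ to the restricted code $V_s|_I$. On $J$, a target point of this test differs in at least $H$ coordinates from each source test point of type $s$. It differs in all $k$ coordinates from every other point of $\mathcal Z$. Each nonzero difference is at least $1/(6q)$, so

$$\Psi(\mathbf 1_J)\ge\frac{\mathbb E_{\text{test}}H}{6q}.$$

We claim that, for some type, at least half of the tests have $H>k/16$. This gives $\mathbb E_{\text{test}}H\ge k/96$, as required.

Suppose that the claim fails for type 1. Let $M$ be the matrix with columns $v_i$, $i\in I$. For more than half of the row vectors $w$, the word $wM$ is within distance $k/16$ of $C|_I$. Every $w$ is a sum of two such vectors, so every $wM$ is within distance $k/8$ of some word $\mathbf c(w)\in C|_I$.

By Lemma 4, distinct words of $C'$ differ in at least $k/2$ positions of $I$. Thus $\mathbf c(w)$ is unique. For any scalar $\mu$, the word $\mathbf c(w)+\mu\mathbf c(w')-\mathbf c(w+\mu w')$ has weight at most $3k/8$, so it vanishes. The map $\mathbf c$ is therefore linear, and $\mathbf c(w)=w\,\bar u|_I$ for some $u\in\mathbb F_q^{\ell\times r}$.

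The weight of $w(M-\bar u|_I)$ is always at most $k/8$. Its mean over $w$ is $1-1/q$ times the number of nonzero columns of $M-\bar u|_I$. Hence $v_i\ne\bar u_i$ for at most $k/4$ indices of $I$.

As the formula is unsatisfiable, $u$ fails at least half of the tests of some type $s$. For those tests $f(\bar u)\in C'\setminus V_s$, so $f(\bar u)|_I$ is at distance at least $k/2$ from $V_s|_I$. Therefore $H\ge k/2-k/4>k/16$, which proves the claim. ∎

We now assemble the samples. Take a distribution on $\{-1,0,1\}^N$ that has rational probabilities and does not depend on the formula. Each of its vectors defines a *vote point*, which carries the $i$-th entry on all landmarks of block $i$. Using repetitions, fill half of each sample with its test points and half with vote points in these exact proportions. Label the source points $+1$. Finally, add to each sample the opposite $-\phi$ of each of its points, with label $-1$ in the source.

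The original target test points form a quarter of $TS$, and every source point lies in $\mathcal Z$. Let $\mathbf a$ now denote the signed block sums $a_i=\sum_v\alpha_{(i,v)}$. For an unsatisfiable formula, Proposition 1 gives

$$\mathbf a\text{ is }(k,t)\text{-spread}\quad\Longrightarrow\quad\hat W(\boldsymbol\alpha)\ge\frac{kt}{2304\,q}.\tag{3}$$

With $k$ and the vote distribution fixed, $nd=O(q^{80m/k})$. Fix $c_1>0$ with $80c_1\log_2q<c_0$. For $k\ge1/c_1$, deciding satisfiability from these samples in time $O((nd)^{c_1k})$ would take total time $\mathrm{poly}(m)\,q^{80c_1m}$, contradicting ETH.

*Proof of Theorem 2.* Take $k$ and $t$ from (1), so that $N\ge400k\ge2\kappa$. Use the vote vector with $\xi_j=1$ and a rational $\theta\in[2\gamma,4\gamma]$, conditioned on the event in (2).

If the formula is satisfiable, let $R^*$ be the selection of Proposition 1(i), with all $y'_j=1$. The two samples have the same projection on $R^*$. The margin is at least $\gamma$ on vote points and at least $1/2$ on test points, and likewise on their opposites. This is case (a).

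If the formula is unsatisfiable and $\hat L(\boldsymbol\alpha)\le\epsilon$, the average loss on the vote points is at most $2\epsilon$. By Lemma 3, $\mathbf a$ is spread, and (3) gives $\hat W(\boldsymbol\alpha)\ge1/(27648\,q\gamma)$. This is case (b) for small $c$ and $\epsilon_0$. Since $k\ge\kappa/128$, taking also $c\le c_1/128$ completes the proof. ∎

## Lower Bound on the Sample Size

We use two groups of landmarks, one of which takes only finitely many values on the target. The learner cannot tell which one until it sees a repetition. Such collision arguments appear in DA in the work of Ben-David and Urner [20], and random supports are used for transport distances in [8].

**Lemma 5.** *Let $Q$ be a distribution on $[-1,1]^N$ whose density is at most twice a product of one-dimensional densities bounded by $1$. Let the source be $\phi=y\,(U^1,U^2)$, with $y$ uniform and $U^1,U^2\sim Q$, all independent. Let $k,t,\eta>0$ and $n\ge1$ satisfy*

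$$40\,n^2\Big(\frac{22\eta}{kt}\Big)^{k/2}\le1.\tag{4}$$

*For every learner, there is a target with the same law as the source on one of the two groups, such that with probability at least $2/5$ the output either is not $(k,t)$-spread or has $W(\boldsymbol\alpha)\ge\eta/2$.*

*Proof.* Say that $\boldsymbol\alpha$ *relies on* a group if $\sum_j\min(|\alpha_j|,t)\ge kt/2$ over that group. A spread vector relies on at least one group. Run the learner with $D_T=D_S$. For one of the groups, say the second, the output is not spread or relies on this group with probability at least $1/2$.

Draw a list of $5n^2$ independent points from $Q$. Define the target as $y\,(U^1,Z)$, with $Z$ an independent uniform entry of the list. With probability at least $9/10$, the $n$ target examples use distinct entries. Given this event, and averaging over the list, they have law $D_S^n$. So for some fixed list, the output is not spread or relies on the second group with probability at least $2/5$.

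It remains to bound $W(\boldsymbol\alpha)$ when $\boldsymbol\alpha$ relies on the second group. If a real variable $U_j$ has density at most $1$, then for all $z\in\mathbb R$ and $b>0$,

$$\mathbb Ee^{-b|U_j-z|}\le\int_{-1/2}^{1/2}e^{-b|x|}dx=\frac{1-e^{-b/2}}{b/2}\le\frac1{1+b/4}.$$

The last step is equivalent to $\tanh(b/4)\le b/4$. On the second group put $\omega_j=\min(|\alpha_j|/t,1)$. Then $\sum_j\omega_j\ge k/2$ and $1+b\omega_j/4\ge(1+b/4)^{\omega_j}$. Under the product density, Markov's inequality with $b=kt/(2\eta)$ gives, for every vector $\mathbf z$,

$$\Pr\Big[\sum_j|\alpha_j||U_j-z_j|\le\eta\Big]\le e^{b\eta/t}(1+b/4)^{-k/2}\le\Big(\frac{8e\eta}{kt}\Big)^{k/2}.$$

Under $Q$ this probability is at most twice as large. On the second group, the target takes at most $10n^2$ values. By a union bound and (4), a source point is within $\rho_{\boldsymbol\alpha}$-distance $\eta$ of the target support with probability at most $1/2$. Every coupling therefore costs at least $\eta/2$. ∎

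*Proof of Theorem 3.* Take $k$ and $t$ from (1), and $N=\lceil2\kappa\rceil$. Let $Q$ be the law of the vote vector with $\theta=4\gamma$ and $\xi_j$ uniform on $[0,1]$, conditioned on the event in (2). It satisfies the density condition of Lemma 5. Each group has margin $\gamma$ on the source, so the problem given by that lemma is $\gamma$-alignable.

Let $\eta=3\epsilon$ and $n\le(\gamma\epsilon)^{-k/8}$. The left side of (4) is at most $40(792^2\gamma\epsilon)^{k/4}$, which is at most $1$ for small $\epsilon_0$. By Lemma 3 applied to all $2N$ coordinates, an output that is not spread has $L>2\epsilon$. In the other case of Lemma 5, it has $W\ge3\epsilon/2$. Both give $A>\epsilon$, and we may take $c=1/1024$. ∎

## The Penalized Problem

*Proof of Theorem 4.* **Upper bounds.** Since $F(0)=\hat F(0)=1$, the minimizers have 1-norm at most $B=1/\lambda$. Take $k=\lceil4/(\lambda\epsilon)^2\rceil$. By Lemma 1, $\mathcal A_{k,B}$ contains an $\epsilon/2$-minimizer of each objective. Lemma 2 with $h=1+\lceil40(1+\beta)/(\lambda\epsilon)\rceil$ gives $|\hat F-F|\le\epsilon/4$ on $\mathcal A_{k,B}$. Both claims follow.

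**Forcing spread.** Now let $\lambda=1/8$, $\beta=1$, $k=\lfloor(40\epsilon)^{-2}\rfloor$ and $t=1/(2k)$. Let $U$ have independent coordinates, all uniform on $\{-1,1\}$ or all uniform on $[-1,1]$. Put $g=\langle\mathbf a,(\mathbf 1+U)/2\rangle$ and $\Delta(\mathbf a)=\mathbb E|1-g|$. We claim that

$$\mathbf a\text{ is not }(k,t)\text{-spread}\quad\Longrightarrow\quad\Delta(\mathbf a)\ge\frac1{6\sqrt k}.\tag{5}$$

If $\|\mathbf a\|_1<1$, then $\Delta(\mathbf a)\ge1-\mathbb Eg>1/2$. Otherwise, the inequality $\min(x,t)\ge x-x^2/(4t)$ gives $1/2>1-k\|\mathbf a\|_2^2/2$, that is, $\|\mathbf a\|_2>1/\sqrt k$. Khintchine's inequality [21] states that $\mathbb E|\sum_ja_j\sigma_j|\ge\|\mathbf a\|_2/\sqrt2$ for independent unbiased signs. Combining it with the symmetry of $U$ and with Jensen's inequality in the $|U_j|$, we get $\Delta(\mathbf a)\ge\frac12\mathbb E|\langle\mathbf a,U\rangle|\ge\|\mathbf a\|_2/(4\sqrt2)$. This proves (5).

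Since $\|\mathbf a\|_1\ge2\,\mathbb Eg$, we also have

$$\tfrac12\mathbb E[1-g]_++\tfrac18\|\mathbf a\|_1\ge\tfrac14+\tfrac14\Delta(\mathbf a),\tag{6}$$

with equality for $\mathbf a\ge0$. A vector equal to $2/N$ on $N$ coordinates and zero elsewhere has $\mathbb Eg=1$ and $\Delta\le1/\sqrt N$.

**Running time.** Assemble the samples of Proposition 1 with votes uniform on $\{0,1\}^N$. For a satisfiable formula, put weight $2/N$ on each selected landmark. The test points have zero loss and $\hat W=0$, so $\min\hat F\le\frac14+\frac1{80\sqrt k}$.

For an unsatisfiable formula, (6) gives $\hat F\ge\frac14+\frac14\Delta(\mathbf a)+\hat W$. By (3) and (5), $\min\hat F\ge\frac14+\frac1{24\sqrt k}$ once $k$ is large. The gap exceeds $1/(40\sqrt k)\ge\epsilon$. Evaluating an $\epsilon$-minimizer thus decides satisfiability, and the time bound stated after (3) applies.

**Sample size.** Apply Lemma 5 with $Q$ uniform on $[0,1]^N$, $N=1600k$ and $\eta=1/\sqrt k$. Condition (4) holds for $n\le k^{k/16}$ once $k$ is large. Weight $2/N$ on the aligned group gives $F=\frac14+\frac12\Delta\le\frac14+\frac1{80\sqrt k}$.

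By (6), $F(\boldsymbol\alpha)\ge\frac14+\frac14\Delta(\boldsymbol\alpha)+W(\boldsymbol\alpha)$ for every $\boldsymbol\alpha$. By Lemma 5 and (5), the output has $F\ge\frac14+\frac1{24\sqrt k}$ with probability at least $2/5$. It is then more than $\epsilon$ above the minimum. ∎

## Perspectives

Our lower bounds are worst-case over similarity functions, and we have not optimized their constants. Whether they persist for a prescribed similarity, such as the renormalized Gaussian kernel used in [1], remains open. Another natural question is whether a few pairs known to be correct can replace the enumeration.
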